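\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\CVaR}{\mathrm{CVaR}_\alpha}
\newcommand{\DR}{\mathrm{DR}}

\begin{document}
\title{A Short Regret Analysis for Risk-Averse Learning with Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner that minimizes Conditional Value at Risk (CVaR) from delayed cost samples works with gradient estimates that are noisy, biased, and out of date. Wang, Wang, Hirche, and Johansson proved high-probability dynamic regret bounds for a one-point and a two-point algorithm in this setting. We derive both bounds from one short argument. The regret of each round is nonnegative, so a bound on the conditional expectation of the remaining regret already implies an exponential tail. It therefore suffices to know the bias and the second moment of the gradient estimate, and the only tail inequality needed is Markov's. The algorithms, assumptions, and parameters are unchanged. The proof also removes the logarithmic factors in the horizon and a restriction on the path length in the two-point theorem.
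\end{abstract}

\section{Introduction}\label{sec:introduction}
An online learner commits to each decision before seeing its cost. When the costs drift, a natural benchmark is the sequence of per-round minimizers. The excess cost over this benchmark is the dynamic regret, and it is commonly bounded through the distance $P_T$ that the minimizers travel in $T$ rounds \cite{zinkevich}.

A risk-averse learner replaces the expected cost by a tail functional such as CVaR \cite{rockafellar}. If only sampled costs are available, it can insert an empirical CVaR into the spherical gradient estimator of \cite{flaxman}. Bandit learning with CVaR objectives is studied in \cite{cardoso,wang2022}. In particular, \cite{wang2022} trades the size of the sample batches against the regret.

Late feedback is often analyzed by listing the observations in their order of arrival \cite{joulani,li}. Recently, \cite{ryabchenko} developed this view into a general reduction, which gives improved bounds on the expected static regret of bandit algorithms. For dynamic regret with first-order feedback, \cite{wan} obtains $\bigO(\sqrt{\bar dT(1+P_T)})$, where $\bar d$ is the maximum delay, and \cite{qiu} replaces $\bar dT$ by the horizon plus the total delay, up to logarithms. A bandit algorithm is also given in \cite{wan}. These works are risk-neutral, so the bias of an empirical CVaR does not arise in them.

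Wang, Wang, Hirche, and Johansson \cite{source} combine CVaR, zeroth-order feedback, and delay. Their Theorems~1 and~2 bound the dynamic regret of a one-point and a two-point algorithm with high probability, and we know of no other proof of these theorems. For each algorithm, they control the empirical distributions by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and a union bound over all packets. They then control an idealized estimator by the Azuma--Hoeffding inequality and intersect the two events. A further lemma bounds the path length of the minimizers after the delays have permuted them.

This paper proves both theorems without these steps. The main observation is that dynamic regret is a sum of \emph{nonnegative} terms, and that the usual in-expectation analysis of gradient descent can be started at any update. Feedback already in transit at that update costs only $\bigO(\bar d)$. A classical argument of Khas'minskii \cite{khasminskii}, reproduced in a few lines below, then gives an exponential tail. In addition, we compare each update with the minimizer at the arrival time of its feedback, so that the minimizers are never permuted. This is a variant of a device in \cite{wan}. The result is a single regret bound, and the two theorems follow by inserting two different second moments. The proof is self-contained apart from textbook analysis and probability.

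Section~\ref{sec:preliminary} fixes the model. Section~\ref{sec:one} contains the common regret bound and the one-point theorem, Section~\ref{sec:two} deduces the two-point theorem, and Section~\ref{sec:conclusion} concludes. Two standard estimates are proved in the Appendix.\\
\textbf{Notations:} The Euclidean norm, unit ball, and unit sphere of $\mathbb R^d$ are written $\|\cdot\|$, $\mathbb B^d$, and $\mathbb S^{d-1}$. In our results, the constants in $\bigO$ depend only on the quantities $d,r,D_x,L_0,U,\alpha,c$ introduced below.

\section{Preliminaries and problem statements}\label{sec:preliminary}
The model is that of \cite{source}. Decisions lie in a compact convex set $\X\subseteq\mathbb R^d$ of diameter $D_x$ that contains $r\mathbb B^d$, where $r>0$. In slot $t=1,\dots,T$, the decision $x$ has the random cost $J_t(x,\xi)$.

\subsection{CVaR}
For a risk level $\alpha\in(0,1]$ and a bounded random variable $Y$, set \cite{rockafellar}
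\begin{equation}\label{eq:cvar}
\CVaR[Y]=\inf_{z\in\mathbb R}\Big\{z+\frac1\alpha\E(Y-z)_+\Big\}.
\end{equation}
This depends only on the distribution function $F$ of $Y$, and we also write it as $\CVaR[F]$. The objective in slot $t$ is $C_t(x)=\CVaR[J_t(x,\xi)]$.

\subsection{Delay model}
The feedback generated in slot $t$ forms a packet, which reaches the learner at the end of slot $t+d_t$. As in \cite{source}, the analysis regards the integers $d_t\ge0$ as fixed. Random delays that are independent of the learner's directions and samples are covered by conditioning.

Number the packets that arrive within the horizon as $k=1,\dots,N$ in order of arrival, with ties broken by generation time. Packet $k$ is generated in slot $s_k$ and arrives in slot $t_k=s_k+d_{s_k}$. Thus the $s_k$ are distinct and $t_1\le\dots\le t_N\le T$.

\subsection{Problem statement}
\begin{assumption}\label{ass:delay}
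There is an integer $\bar d\ge1$ with $d_t\le\bar d$ for all $t$.
\end{assumption}
\begin{assumption}\label{ass:convex}
Every function $J_t(\cdot,\xi)$ is convex on $\X$.
\end{assumption}
\begin{assumption}\label{ass:lip}
Every function $J_t(\cdot,\xi)$ is $L_0$-Lipschitz on $\X$ and takes values in $[-U,U]$.
\end{assumption}

Fix a minimizer $x_t^\ast$ of $C_t$ over $\X$ for each $t$. A learner that plays $\hat x_1,\dots,\hat x_T$ has the dynamic regret
\begin{equation}\label{eq:regret}
\DR(T)=\sum_{t=1}^T\big(C_t(\hat x_t)-C_t(x_t^\ast)\big).
\end{equation}
The path length is $P_T=\sum_{t=1}^{T-1}\|x_{t+1}^\ast-x_t^\ast\|$.

\section{One-point risk-averse learning}\label{sec:one}
For $0<\delta<r$, let $\X^\delta=(1-\delta/r)\X$. By convexity, $x+\delta\mathbb B^d\subseteq\X$ for every $x\in\X^\delta$. For such $x$, define
\begin{equation}\label{eq:H}
H_t(x)=\frac d\delta\,\E\big[C_t(x+\delta u)u\big],
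\end{equation}
where $u$ is uniform on $\mathbb S^{d-1}$. The next two lemmas are standard; compare \cite{cardoso,prashanth} for the first and \cite{flaxman} for the second. Their proofs are in the Appendix.

\begin{lemma}\label{lem:cvar}
Under Assumptions~\ref{ass:convex} and~\ref{ass:lip}, $C_t$ is convex and $L_0$-Lipschitz. If $\hat F$ is the empirical distribution function of $m$ i.i.d.\ samples from a distribution $F$ on $[-U,U]$, then $|\CVaR[\hat F]|\le U$ and
\begin{equation*}
\E\big|\CVaR[\hat F]-\CVaR[F]\big|^2\le\frac{U^2}{\alpha^2m}.
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:sphere}
Under Assumptions~\ref{ass:convex} and~\ref{ass:lip}, for all $x\in\X^\delta$ and $z\in\X$ we have $\|H_t(x)\|\le L_0$ and
\begin{equation*}
C_t(x)-C_t(z)\le\langle H_t(x),x-z\rangle+L_0\delta.
\end{equation*}
\end{lemma}

\subsection{Algorithm}
Algorithm~\ref{alg:one} restates the one-point method of \cite{source}. In slot $t$, the learner perturbs its current iterate $x_t$ in a uniform direction $u_t$ and draws $m_t$ i.i.d.\ cost samples at $x_t+\delta u_t$. Their empirical distribution function is $\hat F_t$. All directions and noise samples are mutually independent, and the batch sizes obey
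\begin{equation}\label{eq:sampling}
\sum_{t=1}^T\frac1{\sqrt{m_t}}\le cT^{1-a/2}
\end{equation}
for some $c>0$ and $0<a<2$. Starting from $y_1=x_1$, the arrival of packet $k$ triggers the update
\begin{equation}\label{eq:update}
y_{k+1}=\mathcal P_{\X^\delta}(y_k-\eta g_k),
\end{equation}
where $\mathcal P_{\X^\delta}$ is the Euclidean projection and
\begin{equation}\label{eq:g1}
g_k=\frac d\delta\,\CVaR[\hat F_{s_k}]\,u_{s_k}.
\end{equation}
We write $\DR_1(T)$ for the regret \eqref{eq:regret} of this algorithm.

\begin{algorithm}[t]
\caption{One-point method of \cite{source}}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE $y_1\in\X^\delta$, radius $\delta$, step size $\eta$, batch sizes $m_t$
\FOR{$t=1,\dots,T$}
\STATE Let $x_t$ be the most recent of the points $y_1,y_2,\dots$
\STATE Draw $u_t$ uniformly from $\mathbb S^{d-1}$
\STATE Play $\hat x_t=x_t+\delta u_t$ and request $m_t$ cost samples
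\FOR{each $k$ with $t_k=t$, in increasing order}
\STATE Compute $g_k$ by \eqref{eq:g1} and $y_{k+1}$ by \eqref{eq:update}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}
We first record which updates take place while a packet is in transit.

\begin{definition}\label{def:delay}
Write $i\prec k$ if $i<k$ and $s_k\le t_i$. Let $w_i$ be the number of $k$ with $i\prec k$. The cumulative delay is $D_T=\sum_{i=1}^Nw_i$.
\end{definition}

Counted by $k$ instead, $D_T$ adds up the numbers of updates between the generation and the use of each packet, which is its definition in \cite{source}. The $w_i$ correspond to the dual backlogs of \cite{ryabchenko}. The iterate $x_{s_k}$ results from exactly the updates $i$ with $t_i<s_k$, so
\begin{equation}\label{eq:stale}
y_k-x_{s_k}=\sum_{i:\,i\prec k}(y_{i+1}-y_i).
\end{equation}
Moreover, Assumption~\ref{ass:delay} gives
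\begin{equation}\label{eq:count}
w_i\le\bar d,\qquad T-N\le\bar d.
\end{equation}
Indeed, packet $i$ and all packets $k$ with $i\prec k$ are generated in the $\bar d+1$ slots $t_i-\bar d,\dots,t_i$, and a packet that misses the horizon is generated after slot $T-\bar d$.

The following lemma is the only tail estimate in the proof. It is the discrete form of Khas'minskii's lemma \cite{khasminskii}, and its moment bound is known in martingale theory as the energy inequality; see \cite{kikuchi}. A version for Markov chains is applied to temporal-difference learning in \cite{peng}.

\begin{lemma}\label{lem:tail}
Let $\rho_1,\dots,\rho_N\ge0$ be adapted to a filtration $(\mathcal F_k)$. Suppose that a constant $M>0$ satisfies $\E[\sum_{k\ge j}\rho_k\mid\mathcal F_j]\le M$ almost surely for every $j$. Then, for $\gamma\in(0,1)$, we have $\sum_k\rho_k\le2M\ln(2/\gamma)$ with probability at least $1-\gamma$.
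\end{lemma}
\textit{Proof}.
Let $Z=\sum_k\rho_k$. Since the terms are nonnegative,
\begin{equation*}
\frac{\E Z^n}{n!}\le\E\sum_{k_1\le\dots\le k_n}\rho_{k_1}\cdots\rho_{k_n}\le M^n.
\end{equation*}
For the second inequality, fix $k_1,\dots,k_{n-1}$, condition on $\mathcal F_{k_{n-1}}$ to bound the sum over $k_n$ by $M$, and repeat. Hence $\E e^{Z/(2M)}\le\sum_{n\ge0}2^{-n}=2$, and Markov's inequality gives the claim.
\hfill$\blacksquare$

As in \cite{source}, let $\mathcal F_k$ be generated by the directions and noise samples of packets $1,\dots,k-1$, and put $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The points $y_1,\dots,y_k$, which include $x_{s_k}$, are $\mathcal F_k$-measurable. The direction and noise samples of packet $k$ are independent of $\mathcal F_k$. Set $h_k=H_{s_k}(x_{s_k})$. The next lemma does not use the formula \eqref{eq:g1}, and it serves both algorithms.

\begin{lemma}\label{lem:main}
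Let Assumptions~\ref{ass:delay}--\ref{ass:lip} hold, $0<\delta<r$, and $\eta>0$. Run \eqref{eq:update} with vectors $g_k$, computed from packet $k$, such that
\begin{equation}\label{eq:moments}
\|\E_kg_k-h_k\|\le\sigma_k,\qquad\E_k\|g_k\|^2\le G_k^2
\end{equation}
for constants $\sigma_k,G_k\ge0$. Define
\begin{align}
M_0&=\Big(1+\frac{D_x}r\Big)L_0\delta T+L_0\bar d(D_x+P_T)\nonumber\\
&\quad+\frac{D_x^2+2D_xP_T}{2\eta},\nonumber\\
M&=M_0+\sum_{k=1}^N\Big(D_x\sigma_k+\frac\eta2G_k^2+\eta L_0w_kG_k\Big).\label{eq:M}
\end{align}
Then, for $\gamma\in(0,1)$, with probability at least $1-\gamma$, every choice of actions $\hat x_t\in x_t+\delta\mathbb B^d$ has $\DR(T)\le4M\ln(2/\gamma)$.
\end{lemma}
\textit{Proof}.
The gap $\rho_k=C_{s_k}(x_{s_k})-C_{s_k}(x_{s_k}^\ast)$ is nonnegative and $\mathcal F_k$-measurable. The perturbation costs at most $L_0\delta$ per slot, and each of the $T-N$ slots whose packet misses the horizon has a gap of at most $L_0D_x$. Therefore,
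\begin{equation}\label{eq:reduce}
\DR(T)\le M_0+\sum_{k=1}^N\rho_k.
\end{equation}
Since $M_0\le M\le2M\ln(2/\gamma)$, it suffices to verify the hypothesis of Lemma~\ref{lem:tail}.

Let $z_k=(1-\delta/r)x_{t_k}^\ast\in\X^\delta$, and note that $\|z_k-x_{t_k}^\ast\|\le\delta D_x/r$. By Lemma~\ref{lem:sphere},
\begin{align}\label{eq:gap}
\rho_k&\le\langle h_k,y_k-z_k\rangle+L_0\|y_k-x_{s_k}\|\nonumber\\
&\quad+L_0\|x_{t_k}^\ast-x_{s_k}^\ast\|+(1+D_x/r)L_0\delta.
\end{align}
We fix $j$, sum over $k\ge j$, and treat the first three terms in turn.

For the first term, we begin with $g_k$ in place of $h_k$. The projection is nonexpansive, so
\begin{equation*}
2\eta\langle g_k,y_k-z_k\rangle\le\|y_k-z_k\|^2-\|y_{k+1}-z_k\|^2+\eta^2\|g_k\|^2.
\end{equation*}
For $k<N$, replacing $z_k$ by $z_{k+1}$ changes $\|y_{k+1}-z_k\|^2$ by at most $2D_x\|z_{k+1}-z_k\|$. The arrival times are nondecreasing, so $\sum_{k<N}\|z_{k+1}-z_k\|\le P_T$. Telescoping as in \cite{zinkevich} yields
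\begin{equation}\label{eq:first}
\sum_{k\ge j}\langle g_k,y_k-z_k\rangle\le\frac{D_x^2+2D_xP_T}{2\eta}+\frac\eta2\sum_{k\ge j}\|g_k\|^2.
\end{equation}

For the second term, a packet $k\ge j$ with $i\prec k$ for some $i<j$ also satisfies $j-1\prec k$. By \eqref{eq:count} there are at most $\bar d$ such packets, and each contributes at most $D_x$. For the other packets, \eqref{eq:stale} contains only steps with $i\ge j$, and step $i$ has length at most $\eta\|g_i\|$. Hence,
\begin{equation}\label{eq:second}
\sum_{k\ge j}\|y_k-x_{s_k}\|\le\bar dD_x+\eta\sum_{i\ge j}w_i\|g_i\|.
\end{equation}

For the third term, the move from $x_t^\ast$ to $x_{t+1}^\ast$ lies between slots $s_k$ and $t_k$ only if $t-\bar d<s_k\le t$. This holds for at most $\bar d$ packets, so
\begin{equation}\label{eq:third}
\sum_{k\ge j}\|x_{t_k}^\ast-x_{s_k}^\ast\|\le\bar dP_T.
\end{equation}

Together, \eqref{eq:gap}--\eqref{eq:third} give
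\begin{align}\label{eq:path}
\sum_{k\ge j}\rho_k\le M_0+\sum_{k\ge j}\Big(&\langle h_k-g_k,y_k-z_k\rangle\nonumber\\
&+\frac\eta2\|g_k\|^2+\eta L_0w_k\|g_k\|\Big).
\end{align}
The vectors $h_k$ and $y_k-z_k$ are $\mathcal F_k$-measurable, and $\|y_k-z_k\|\le D_x$. By \eqref{eq:moments}, applying $\E_k$ to the $k$-th summand on the right gives at most the $k$-th summand of \eqref{eq:M}. The tower property now shows that $\E_j\sum_{k\ge j}\rho_k\le M$.
\hfill$\blacksquare$

From here on, we abbreviate
\begin{equation*}
Q=\sqrt{1+\bar dP_T},\qquad S=T+D_T.
\end{equation*}
Every parameter choice below has $\eta\le\delta<r$. Then $\bar dP_T\le rQ^2/\eta$, and since $1+P_T\le Q^2$,
\begin{equation}\label{eq:M0}
M_0=\bigO\big(\delta T+Q^2/\eta+\bar d\big).
\end{equation}
The following is Theorem~1 of \cite{source}, with the explicit factor $\ln(2/\gamma)$ in place of unspecified polylogarithmic factors in $T$.

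\begin{theorem}\label{thm:one}
Suppose that Assumptions~\ref{ass:delay}--\ref{ass:lip} and \eqref{eq:sampling} hold, and that the radius chosen below satisfies $\delta<r$. For each $\gamma\in(0,1)$, with probability at least $1-\gamma$, Algorithm~\ref{alg:one} has $\DR_1(T)=\bigO(B\ln(2/\gamma))$, where $B$ is as follows.
\begin{enumerate}
\item If $0<a<1$, $\delta=T^{-a/4}Q$, and $\eta=S^{-3a/4}Q$, then
\begin{equation*}
B=\big(T^{1-a/4}+S^{3a/4}\big)Q+S^{-3a/4}T^{a/4}D_T+\bar d.
\end{equation*}
\item If $a\ge1$, $\delta=T^{-1/4}Q$, and $\eta=S^{-3/4}Q$, then
\begin{equation*}
B=S^{3/4}Q+\bar d.
\end{equation*}
\end{enumerate}
\end{theorem}
\textit{Proof}.
Let $\epsilon_k=\CVaR[\hat F_{s_k}]-C_{s_k}(\hat x_{s_k})$. Given $\mathcal F_k$ and $u_{s_k}$, the query point is fixed and the samples are i.i.d., so Lemma~\ref{lem:cvar} gives $\E_k\epsilon_k^2\le U^2/(\alpha^2m_{s_k})$. It also gives $\|g_k\|\le dU/\delta$. By \eqref{eq:H}, we have $\E_kg_k-h_k=(d/\delta)\E_k[\epsilon_ku_{s_k}]$. Thus \eqref{eq:moments} holds with
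\begin{equation}\label{eq:sigma}
\sigma_k=\frac{dU}{\alpha\delta\sqrt{m_{s_k}}}
\end{equation}
and $G_k=dU/\delta$. By \eqref{eq:sampling}, \eqref{eq:M0}, and $\sum_kw_k=D_T$,
\begin{equation*}
M=\bigO\Big(\delta T+\frac{T^{1-a/2}}\delta+\frac{\eta T}{\delta^2}+\frac{Q^2}\eta+\frac{\eta D_T}\delta+\bar d\Big).
\end{equation*}
Put $b=\min\{a,1\}$, so that $\delta=T^{-b/4}Q$ and $\eta=S^{-3b/4}Q$. As $Q\ge1$ and $S\ge T$, each of the first three terms is at most $T^{1-b/4}Q$. The fourth equals $S^{3b/4}Q$. The fifth equals $S^{-3b/4}T^{b/4}D_T$, which is at most $S^{1/2}$ when $b=1$. Hence $M=\bigO(B)$ in both cases, and Lemma~\ref{lem:main} applies.
\hfill$\blacksquare$

\begin{remark}
Lemma~\ref{lem:tail} is available because $x_t^\ast$ minimizes $C_t$. Against a fixed action or an arbitrary comparator sequence, the gaps can be negative and the lemma does not apply. The idea of keeping the comparators in chronological order, at an additive cost of order $\bar dP_T$, is due to \cite[Theorem~1 and Lemma~1]{wan}. There the $k$-th update is matched with the $k$-th comparator. Matching it with slot $t_k$ reduces the cost estimate to the count \eqref{eq:third}.
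\end{remark}

\section{Two-point risk-averse learning}\label{sec:two}
The two-point method changes only the vectors $g_k$ and the played actions, so Lemma~\ref{lem:main} applies to it as well.

\subsection{Algorithm}
In Algorithm~2 of \cite{source}, the learner plays both $\hat x_t^\pm=x_t\pm\delta u_t$ and draws an independent batch of $m_t$ i.i.d.\ samples at each point. The two batches travel in one packet. With $\hat F_t^\pm$ denoting their empirical distribution functions, the update \eqref{eq:update} uses
\begin{equation}\label{eq:g2}
g_k=\frac d{2\delta}\big(\CVaR[\hat F_{s_k}^+]-\CVaR[\hat F_{s_k}^-]\big)u_{s_k}.
\end{equation}

\subsection{Regret analysis}
The regret $\DR_2(T)$ is the average of \eqref{eq:regret} over the two sequences $(\hat x_t^+)$ and $(\hat x_t^-)$. The following is Theorem~2 of \cite{source}, without its hypothesis $P_T\ge1$.

\begin{theorem}\label{thm:two}
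Suppose that Assumptions~\ref{ass:delay}--\ref{ass:lip} and \eqref{eq:sampling} hold. Let $\delta=T^{-a/4}Q$ and $\eta=S^{-1/2}Q$, and suppose that $\delta<r$. For each $\gamma\in(0,1)$, with probability at least $1-\gamma$, the two-point method has
\begin{equation*}
\DR_2(T)=\bigO\Big(\big((T^{1-a/4}+S^{1/2})Q+\bar d\big)\ln\frac2\gamma\Big).
\end{equation*}
\end{theorem}
\textit{Proof}.
The vector \eqref{eq:g2} is the average of the one-point estimates in the directions $u_{s_k}$ and $-u_{s_k}$. Both directions are uniform, so the bias bound \eqref{eq:sigma} remains valid. Let $\epsilon_k^\pm$ be the errors of the two empirical CVaR values. Since $C_{s_k}$ is $L_0$-Lipschitz,
\begin{equation*}
\|g_k\|\le dL_0+\frac d{2\delta}\big(|\epsilon_k^+|+|\epsilon_k^-|\big).
\end{equation*}
By Lemma~\ref{lem:cvar} and the triangle inequality in $L^2$, we may take $G_k=dL_0+\sigma_k$. Then \eqref{eq:M} gives
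\begin{align}\label{eq:Mtwo}
M&\le M_0+\eta dL_0^2(dT+D_T)\nonumber\\
&\quad+\sum_{k=1}^N\sigma_k\big(D_x+\eta\sigma_k+\eta L_0w_k\big).
\end{align}

The last bracket is $\bigO(Q)$. First, $a<2$ gives $\eta\le\delta$, and so $\eta\sigma_k\le dU/\alpha$. Second, packet $k$ and the $w_k$ packets $l$ with $k\prec l$ are all generated by slot $t_k$ and arrive no earlier than slot $t_k$. Any two of them are therefore related by $\prec$. This gives the familiar backlog bound $w_k(w_k+1)/2\le D_T$, and so $\eta w_k\le\sqrt2\,Q$.

By \eqref{eq:sampling}, $\sum_k\sigma_k=\bigO(T^{1-a/4}/Q)$, so the sum in \eqref{eq:Mtwo} is $\bigO(T^{1-a/4})$. The middle term is $\bigO(S^{1/2}Q)$, and \eqref{eq:M0} gives $M_0=\bigO(T^{1-a/4}Q+S^{1/2}Q+\bar d)$. Lemma~\ref{lem:main} bounds the regrets of both action sequences on the same event, which completes the proof.
\hfill$\blacksquare$

\begin{remark}
The theorems of \cite{source} leave the dependence on $\gamma$ unspecified. In the estimates inside their proofs, factors such as $\sqrt{\ln(T/\gamma)}$, and $\ln(T/\gamma)$ in the two-point case, multiply only some of the terms. Our factor $\ln(2/\gamma)$ is free of $T$ but multiplies every term, so those estimates can be sharper for very small $\gamma$. If the square-root dependence is wanted for Algorithm~\ref{alg:one}, take $j=1$ in \eqref{eq:path} and apply the Azuma--Hoeffding inequality to the martingale differences $\langle\E_kg_k-g_k,y_k-z_k\rangle$, which are bounded by $2dUD_x/\delta$. With \eqref{eq:reduce}, this gives
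\begin{equation*}
\DR_1(T)\le2M+\frac{2dUD_x}\delta\sqrt{2T\ln(1/\gamma)}
\end{equation*}
with probability at least $1-\gamma$. Neither theorem needs this refinement.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We obtained both regret theorems of \cite{source} from one bound on the conditional expectation of the remaining regret. Nonnegativity of the per-round gaps turned this bound into a high-probability statement, so no concentration argument was needed for the samples or the directions. The sampling error entered only through its mean square. The same proof therefore applies to other risk measures that give convex Lipschitz objectives and have a bounded estimator with mean-square error of order $1/m$.

\section{Appendix}\label{sec:appendix}
\noindent\textit{Proof of Lemma~\ref{lem:cvar}.}
For $Y=J_t(x,\xi)$, the expression minimized in \eqref{eq:cvar} is jointly convex in $(x,z)$, so $C_t$ is convex. Formula \eqref{eq:cvar} also shows that $\CVaR[0]=0$, and that $Y\le Y'+\beta$ implies $\CVaR[Y]\le\CVaR[Y']+\beta$ for every constant $\beta$. The Lipschitz property and the bound by $U$ follow.

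For a distribution $F$ on $[-U,U]$, the minimized expression is nonincreasing for $z\le-U$ and increasing for $z\ge U$. In between, it equals $z+\alpha^{-1}\int_z^U(1-F(y))\,\mathrm dy$. The same holds for $\hat F$, so
\begin{equation*}
\big|\CVaR[\hat F]-\CVaR[F]\big|\le\frac1\alpha\int_{-U}^U|\hat F(y)-F(y)|\,\mathrm dy.
\end{equation*}
Each $\hat F(y)$ has mean $F(y)$ and variance at most $1/(4m)$. By the Cauchy--Schwarz inequality, the right side has second moment at most $(2U)^2/(4m\alpha^2)$.
\hfill$\blacksquare$

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:sphere}.}
A Lipschitz function $f$ on a closed ball $K$ is differentiable almost everywhere and satisfies the divergence theorem $\int_K\nabla f=\int_{\partial K}fn$, where $n$ is the outer unit normal. The ball $x+\delta\mathbb B^d$ has surface-to-volume ratio $d/\delta$. Hence $H_t(x)=\E\nabla C_t(x+\delta v)$ for $v$ uniform on $\mathbb B^d$, and $\|H_t(x)\|\le L_0$. By convexity, almost surely,
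\begin{equation*}
C_t(x+\delta v)-C_t(z)\le\langle\nabla C_t(x+\delta v),x-z\rangle+L_0\delta.
\end{equation*}
Take expectations, and use Jensen's inequality in the form $C_t(x)\le\E\,C_t(x+\delta v)$.
\hfill$\blacksquare$

\end{document}
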